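# Gaussian Rigidity of the Functional Envelope Model for Regular Markov Curves

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

The eigen-sparse functional envelope model divides a random curve into a finite-dimensional material part and an immaterial part. For Gaussian curves the two parts are independent. We ask which non-Gaussian curves can be divided into independent parts in this way, and study curves that are Markov of finite order $m$ and satisfy mild regularity conditions. The material part of such a curve must be Gaussian. If its dimension exceeds $m$, then every time interval contains a subinterval on which the curve is a Gaussian bridge. This threshold is sharp for every $m$. When $m=1$ and the paths are continuous, a single principal component score that is independent of the rest makes the curve Gaussian given its values at finitely many times. The curve is fully Gaussian if that score is the leading one or if the transitions are time-homogeneous. The same arguments limit when finitely many basis coefficients can be sufficient for a mean curve.

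### KEYWORDS

Characterization of normality; Envelope model; Karhunen-Loève expansion; Markov process; Sufficiency

## 1. Introduction

Envelope methods gain efficiency in regression by setting aside variation that is immaterial to the coefficients. They were developed for responses by Cook et al. (2010), for predictors by Cook et al. (2013), and for both at once by Cook and Zhang (2015). Su et al. (2023) carried them over to the regression

$$Y=\alpha+BX+\epsilon,\qquad \epsilon\perp\!\!\!\perp X,\tag{1}$$

in which $X$ and $Y$ are random functions and $B$ is a linear operator.

Write $P_{\mathcal S}$ for the projection onto a closed subspace $\mathcal S$, and $Q_{\mathcal S}=I-P_{\mathcal S}$. The parts $Q_{\mathcal S}Y$ and $Q_{\mathcal T}X$ are called immaterial because of the relations

$$\begin{aligned}&\text{(a) } Q_{\mathcal S}Y\perp\!\!\!\perp X, &&\text{(b) } P_{\mathcal S}Y\perp\!\!\!\perp Q_{\mathcal S}Y\mid X,\\ &\text{(c) } Y\perp\!\!\!\perp Q_{\mathcal T}X\mid P_{\mathcal T}X,\quad &&\text{(d) } P_{\mathcal T}X\perp\!\!\!\perp Q_{\mathcal T}X.\end{aligned}\tag{2}$$

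In the functional envelope linear model (FELM), $\mathcal S=\mathcal E(B;\Sigma_\epsilon)$ is the smallest reducing subspace of the error covariance that contains the range of $B$, and $\mathcal T=\mathcal E(B^*;\Sigma_X)$ is defined likewise. In the eigen-sparse model both are finite-dimensional. Su et al. (2023, Theorem 1) derive (2) when $X$ and $\epsilon$ are Gaussian, and otherwise suggest weakening independence to uncorrelatedness.

In this article we ask whether that weakening can be avoided. Say that $\mathcal S$ *splits* a random curve $Z$ if $P_{\mathcal S}Z\perp\!\!\!\perp Q_{\mathcal S}Z$. Then (b) says that $\mathcal S$ splits $\epsilon$, and (d) that $\mathcal T$ splits $X$. Without further structure, non-Gaussian examples are easy to build by giving the Karhunen-Loève scores arbitrary independent distributions. A curve, however, also evolves in time. The most familiar models for this evolution are Markov, either in the curve itself or in the curve together with a few derivatives. The Markov property factorizes the distribution over time, whereas an envelope factorizes it over eigenfunctions. We show that the two factorizations can rarely coexist outside the Gaussian family.

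The argument has three stages. We first show that shifting the curve along a finite-dimensional splitting subspace changes its distribution exactly as it would change a Gaussian one. Next, with more than $m$ such shifts, we can cut one off at almost any time, and the truncated shifts determine the local distribution of the curve. Finally, for continuous curves of order one, a single shift suffices, because removing a quadratic weight from the distribution exposes independent increments.

Characterizations of normality through independence or sufficiency of linear statistics are classical for independent observations (Ferguson 1962; Kelker and Matthes 1970; Kagan et al. 1973), and our first stage adapts their use of functional equations. The closest earlier work we know is that of Eberl (1983), who also treats dependent observations in a linear framework, and of Ibarrola and Pérez-Palomares (2008), who deduce Gaussianity in a continuous-time linear model from sufficiency of the best linear unbiased estimator, under structural conditions on the process. Liese (1992) obtains Gaussianity for continuous processes with independent autoregressive innovations. We assume no linear structure, independent innovations, or form of covariance, and in this generality there are real exceptions (Section 7). Markov constraints on functional data are studied by Naepels and Panaretos (2026), and further functional envelope methods by Wu et al. (2025). To our knowledge, no relation between envelope dimension and Markov order has been noted before.

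## 2. Regular Markov Curves

Let $Z$ stand for either $\epsilon$ or $X$. It is a random element of $L^2[0,1]$ with mean zero, distribution $\mu$ and covariance operator $\Sigma$. We write $z_t$ for $z(t)$, and $\mu_h$ for the distribution of $Z+h$.

Fix $m\ge1$. Let $\mathbb D_m$ consist of the $(m-1)$-fold primitives of càdlàg functions that are continuous at 1. The *state* of $z\in\mathbb D_m$ at time $t$ is $\mathbf z_t=(z_t,z'_t,\dots,z^{(m-1)}_t)^\top$.

**Assumption 1.** The paths of $Z$ lie in $\mathbb D_m$, and:

(i) The state process $\mathbf Z$ is Markov and mean-square continuous.

(ii) If $0<u<v<1$ and $f_1,\dots,f_k$ are linearly independent in $L^2(u,v)$, then $(\mathbf Z_u,\mathbf Z_v,\int_u^vf_1Z,\dots,\int_u^vf_kZ)$ has an almost everywhere positive density.

(iii) For every compact $I\subset(0,1)$, $\sup_{t\in I}\Pr(\mathbf Z_t\in A)\to0$ as the Lebesgue measure of $A$ tends to zero.

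We then call $Z$ a *regular Markov curve of order $m$*. The transitions may depend on time, and no generator is assumed to exist. We call $Z$ *time-homogeneous* if, after a deterministic function is added, its transition kernels depend only on elapsed time.

Brownian motion and its iterated integrals are regular. Conditions (ii) and (iii) are preserved by adding an independent curve and by an equivalent change of measure. They also hold for smooth monotone transforms of Brownian motion onto the whole line (Section S1). By the Lamperti and Girsanov transformations, they therefore hold for the usual uniformly elliptic diffusions.

**Definition 1.** The curve $Z$ has a *Gaussian bridge* on $[u,v]\subset(0,1)$ if, on this interval, it is the sum of a linear function of $(\mathbf Z_u,\mathbf Z_v)$ and a Gaussian process independent of $(\mathbf Z_u,\mathbf Z_v)$. It is *nowhere Gaussian* if there is no such interval.

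For example, if $W$ is Brownian motion, then $\sinh W$ is regular and nowhere Gaussian.

## 3. From Independence to Normal Directions

**Definition 2.** A function $h$ is a *normal direction* of $Z$ if there is $g\in L^2$ such that

$$\frac{d\mu_{ah}}{d\mu}(z)=\exp\{a\langle g,z\rangle-\tfrac12a^2\langle g,h\rangle\}\quad\text{for all }a\in\mathbb R.\tag{3}$$

The set of normal directions is denoted by $\mathcal N$.

Differentiating the mean of $\mu_{ah}$ at $a=0$ gives $h=\Sigma g$. Under Assumption 1, $\Sigma$ is injective, so $g=\Sigma^{-1}h$, and $h\in C^{m-1}$ by mean-square continuity. Composing shifts shows that $\mathcal N$ is a linear space. For a Gaussian curve, (3) is the Cameron-Martin formula and $\mathcal N$ is the range of $\Sigma$.

**Theorem 1.** *Let $Z$ be a regular Markov curve of any order.*

(a) *A function $h\in L^2$ belongs to $\mathcal N$ if and only if some finite vector $(\langle f_1,\cdot\rangle,\dots,\langle f_k,\cdot\rangle)$, with $f_i\in L^2$, is sufficient for $\{\mu_{ah}:a\in\mathbb R\}$.*

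(b) *A finite-dimensional subspace $\mathcal S$ splits $Z$ if and only if it reduces $\Sigma$ and lies in $\mathcal N$. In that case $P_{\mathcal S}Z$ is Gaussian.*

(c) *No nonzero member of a finite-dimensional splitting subspace vanishes on an interval.*

By (b), a regular Markov curve with mutually independent Karhunen-Loève scores is Gaussian. Independence of the scores is often adopted as a relaxation of normality (Müller and Yao 2008; Delaigle and Hall 2010). For regular Markov curves the two assumptions coincide.

## 4. From Normal Directions to Gaussian Bridges

Theorem 1 concerns the material part only. The next result shows that finitely many normal directions also constrain the infinite-dimensional remainder. Call functions *locally independent* on $I$ if they are linearly independent on every subinterval of $I$.

**Theorem 2.** *Let $Z$ be a regular Markov curve of order $m$. If $\mathcal N$ contains $m+1$ functions that are locally independent on an interval $I$, then $Z$ has a Gaussian bridge on some subinterval of $I$.*

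By Theorem 1(c), a basis of a finite-dimensional splitting subspace is locally independent on $[0,1]$. This gives the following bound, which is attained in Example 1.

**Corollary 1.** *If a subspace of finite dimension $d>m$ splits a regular Markov curve of order $m$, then every interval contains a subinterval on which the curve has a Gaussian bridge. In particular, if the curve is nowhere Gaussian, every finite-dimensional splitting subspace has dimension at most $m$.*

## 5. Curves of Order One

For ordinary Markov processes the conclusion is global.

**Theorem 3.** *Let $Z$ be a regular Markov curve of order one, split by a subspace $\mathcal S$ of finite dimension $d\ge1$. Suppose that $d\ge2$ or that $Z$ has continuous paths. Let $\psi\in\mathcal S$ be an eigenfunction of $\Sigma$.*

(a) *The paths of $Z$ are continuous, $\psi$ has finitely many zeros $t_1<\dots<t_k$ in $(0,1)$, and*
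$$Z=G+\sum_{i=1}^kZ_{t_i}\varphi_i,\tag{4}$$
*where the $\varphi_i$ are nonrandom and $G$ is a Gaussian process independent of $(Z_{t_1},\dots,Z_{t_k})$.*

(b) *The curve $Z$ is Gaussian if $k=0$, if $\psi$ belongs to the largest eigenvalue of $\Sigma$, or if $Z$ is time-homogeneous.*

For a standard class of diffusions we can also exclude infinite-dimensional splittings.

**Theorem 4.** *Let $dU_t=b(U_t)\,dt+dW_t$ with $U_0=0$, where $b\in C^3(\mathbb R)$ is Lipschitz and not affine. The only closed subspaces that split $U$ are $\{0\}$ and $L^2[0,1]$.*

We do not treat infinite-dimensional splittings of general Markov curves. We also leave open whether continuity of the state lowers the bound in Corollary 1 to $m-1$ when $m\ge2$.

## 6. Consequences for the FELM

**Corollary 2.** *Suppose that (1) is an eigen-sparse FELM with $B\ne0$, with no Gaussian assumption.*

(i) *If $\epsilon$ is regular of order $m$ and nowhere Gaussian, then (2b) implies $\operatorname{rank}B\le\dim\mathcal E(B;\Sigma_\epsilon)\le m$. The same holds for $X$, (2d) and $\mathcal E(B^*;\Sigma_X)$.*

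(ii) *If $X$ and $\epsilon$ are regular of order one, continuous and time-homogeneous, then (2) holds if and only if both are Gaussian.*

This follows from Corollary 1 and Theorem 3. The "if" part of (ii) is Theorem 1 of Su et al. (2023), so (ii) supplies its converse for this class.

A FELM is fitted by replacing the response with finitely many basis coefficients. The next result shows that, for nowhere Gaussian errors, no choice of basis can generally make this reduction lossless.

**Corollary 3.** *Let $\epsilon$ be regular of order $m$ and nowhere Gaussian, and let $\mathcal M\subset L^2$ be a linear space. Suppose that $\mathcal M$ contains $m+1$ functions that are locally independent on some interval, or that $m=1$, $\epsilon$ is continuous and $\mathcal M\neq\{0\}$. Then no finite vector $(\langle f_i,Y\rangle)_{i\le k}$ is sufficient for $h$ in the model $Y=h+\epsilon$, $h\in\mathcal M$.*

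These results do not affect the consistency of covariance-based envelope estimators, which can hold under moment conditions (Wu et al. 2025). They concern the interpretation of what those estimators discard.

## 7. Examples

**Example 1 (the bound is attained).** Let $U$ be the $(m-1)$-fold integral of the sum of a Brownian motion and an independent symmetric compound Poisson process with jumps $\pm1$. Let $\mathcal S$ be the polynomials of degree less than $m$. Give $p\in\mathcal S$ Lebesgue measure, weight $Z=p+U$ by $\exp(-\|Z\|^2/2)$, and normalize.

The state process is Markov, because the weight is multiplicative over time. With $\tilde p=p+P_{\mathcal S}U$, the weight becomes

$$\exp(-\|\tilde p\|^2/2)\exp(-\|Q_{\mathcal S}U\|^2/2).$$

Hence $P_{\mathcal S}Z=\tilde p$ is standard normal and independent of $Q_{\mathcal S}Z$. This is the familiar separation of the center of mass in a harmonic potential (compare Kohn 1961).

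The mean is zero by symmetry, and mean-square continuity holds because the second factor is bounded. Conditions (ii) and (iii) hold because $\mu$ is equivalent to the distribution of $U$ plus an independent Gaussian polynomial. Finally, $Z^{(m-1)}$ jumps with positive probability in every interval, so $Z$ is nowhere Gaussian by fact (F4) below. Thus $d=m$ occurs for every $m$. Taking $m=1$ shows that Theorem 3 needs continuity when $d=1$.

**Example 2 (the zeros matter).** Weight the distribution of a Brownian bridge by a bounded, positive, even function of $Z_{1/2}$, chosen to make $Z_{1/2}$ non-normal. The result is a continuous regular Markov curve. Under reflection about $1/2$, its odd part remains Gaussian and independent of its even part. So any finite set of the functions $\sin(2\pi jt)$ spans a splitting subspace. The sum in (4) therefore cannot be dropped, and "nowhere Gaussian" cannot be replaced by "non-Gaussian" in Corollary 1.

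## Supplementary Materials

### S1. Preliminaries

We use five standard facts.

**(F1)** For measurable $\phi$ on $\mathbb R^k$, put $\Delta_x\phi=\phi(\cdot+x)-\phi$. If each $\Delta_x\phi$ is a.e. constant, then $\phi$ is a.e. affine. Indeed, the constant is additive in $x$, and it is continuous because translation is continuous locally in measure. The hypothesis holds if $\Delta_x\Delta_y\phi=0$ a.e. for all $x,y$.

**(F2)** Let $\ell$ be a linear functional. If the distribution of $Z+a\eta$ has density proportional to $e^{a\ell}$ with respect to that of $Z$ for all rational $a$, then $\ell(Z)$ is normal with variance $\ell(\eta)$. Indeed, $c(a)=\log Ee^{a\ell(Z)}$ is continuous and satisfies $c(a+b)=c(a)+c(b)+ab\,\ell(\eta)$.

**(F3)** If $k\le m$ members of $\mathbb D_m$ are locally independent on $I$, then their states are linearly independent at all times in some subinterval. This is the classical Wronskian argument. Suppose $j$ is the least index for which the Wronskian of the first $j$ functions vanishes on a subinterval. On a smaller interval these $j$ functions solve a nonsingular linear differential equation of order $j-1$, which is impossible. So the Wronskian of all $k$ functions is nonzero somewhere, and hence on an interval by right continuity.

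**(F4)** A mean-square continuous Gaussian process with càdlàg paths has continuous paths. Its oscillation function is nonrandom (Itô and Nisio 1968) and vanishes almost surely at each fixed time.

**(F5)** If a Gaussian measure on $C[u,v]$ is weighted by an integrable function $e^{-q}$, with $q$ a continuous polynomial of degree at most two, then the normalized measure is Gaussian. In suitable independent normal coordinates, $q$ is a sum of quadratics in separate coordinates (Janson 1997, chap. 6).

We also justify the claim in Section 2 about $F(W)$, where $F$ is a $C^1$ diffeomorphism of $\mathbb R$. The vector in Assumption 1(ii) is a surjective $C^1$ function of the path $W$, with everywhere surjective derivative. Wiener measure has full support and positive conditional densities along finite-dimensional Cameron-Martin subspaces. The inverse function theorem, applied along such subspaces, gives (ii). Condition (iii) follows from the explicit marginal densities.

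### S2. Proof of Theorem 1

**Part (a).** If $h\in\mathcal N$, then $\langle g,\cdot\rangle$ is sufficient by (3).

For the converse, take $f=(f_1,\dots,f_k)^\top$ linearly independent and put $\xi=\int_0^1fZ$. For $t\in(0,1)$ write $\xi=\xi_-+\xi_+$, the integrals over $[0,t]$ and $[t,1]$. Let $E_\pm\subset\mathbb R^k$ be the ranges of the corresponding linear maps, so that $E_-+E_+=\mathbb R^k$.

Given $\mathbf Z_t$, the vectors $\xi_\pm$ are independent, with distributions equivalent to Lebesgue measure on $E_\pm$. To see this for $\xi_-$, take $u>0$ so small that $z\mapsto\int_u^tfz$ already has range $E_-$, condition on the path up to $u$, and apply Assumption 1(ii). The case of $\xi_+$ is the same. In particular $\xi$ has a positive density $p$, which also shows that $\Sigma$ is injective.

Sufficiency now gives $d\mu_{ah}/d\mu=\exp\phi_a(\xi)$, where $\phi_a=\log p(\cdot-a\int fh)-\log p$. Thus $Z+h$ lies in $\mathbb D_m$ almost surely. So $h\in\mathbb D_m$, and the state process of $Z+ah$ is Markov. Both measures make $\xi_-$ and $\xi_+$ conditionally independent, so $\phi_a(\xi_-+\xi_+)$ is a.e. a function of $\xi_-$ plus a function of $\xi_+$. Hence

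$$\Delta_x\Delta_y\phi_a=0\ \text{ a.e.}\tag{5}$$

for all $x\in E_-$ and $y\in E_+$.

The set of pairs $(x,y)$ satisfying (5) is closed, symmetric, and additive in each argument. Varying $t$ shows that it contains $(\lambda f(u),\lambda'f(v))$ for all scalars $\lambda,\lambda'$ and all distinct Lebesgue points $u,v$ of $f$. At a Lebesgue point, $f(u)$ is a limit of values at other Lebesgue points, so $u=v$ is allowed too. These values span $\mathbb R^k$. Hence (5) holds for all $x,y$, and (F1) gives $\phi_a(\xi)=\theta_a^\top\xi+\text{const}$.

Composing shifts shows that $\theta_a$ is additive in $a$. It is also continuous, so $\theta_a=a\theta$. Then (F2) and $EZ=0$ give (3) with $g=\theta^\top f$.

**Part (b).** If $\mathcal S$ splits $Z$, then it reduces $\Sigma$, and $P_{\mathcal S}Z$ is sufficient for shifts in $\mathcal S$. So $\mathcal S\subset\mathcal N$ by (a). Conversely, suppose $\mathcal S\subset\mathcal N$ reduces $\Sigma$. Shifts in $\mathcal S$ leave $Q_{\mathcal S}Z$ unchanged, so (3) gives

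$$E(e^{\langle g,Z\rangle}\mid Q_{\mathcal S}Z)=e^{\langle g,\Sigma g\rangle/2},\qquad g\in\mathcal S.$$

This proves both independence and normality.

**Part (c).** Suppose that $h\in\mathcal N$ vanishes on $[u,v]\subset(0,1)$. Shifting by $h$ does not change the path there. Conditioning (3) on that part of the path shows that

$$k_-(\mathbf Z_u)\exp\Big(\int_u^vgZ\Big)k_+(\mathbf Z_v)$$

is constant, where $k_+(\mathbf Z_v)=E\{\exp(\int_v^1gZ)\mid\mathbf Z_v\}$ and $k_-$ is defined similarly. By Assumption 1(ii), $g=0$ on $[u,v]$ and $k_\pm$ are constant. The members of $\mathcal S$ that vanish on $[u,v]$ therefore form a subspace invariant under $\Sigma^{-1}$. If this subspace is nonzero, it contains an eigenfunction $\psi$, with eigenvalue $\tau$ say.

A maximal interval on which $\psi$ vanishes has an endpoint in $(0,1)$. We take it to be the left endpoint and call it $u$; the other case follows by reversing time. There are $s<u$ arbitrarily close to $u$ with $|\boldsymbol\psi_s|=\max_{[s,u]}|\boldsymbol\psi|>0$. Put $f=\psi/|\boldsymbol\psi_s|$ and let $w=\mathbf f_s$, a unit vector. Since $k_+$ is constant for every multiple of $\psi$, the density of $\mu_{cf}$ on the path over $[s,u]$ is a function of $\mathbf z_s$ times $\exp(c\tau^{-1}\int_s^ufz)$.

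Let $\Pi_x$ be the distribution of that path given $\mathbf Z_s=x$. For each $c$ and almost every $x$, it follows that

$$\Pi_x\text{ shifted by }cf\ \propto\ \exp\Big(c\tau^{-1}\int_s^ufz\Big)\,\Pi_{x+cw}.\tag{6}$$

Choose $K$ with $\Pr(\sup_t|\mathbf Z_t|>K)<1/16$, and let $0<\delta<1/2$. Put

$$D_x=\Big\{\sup_{[s,u]}|\mathbf z|\le K,\ |\mathbf z_u-x|<\delta\Big\},\qquad A=\{x:\Pi_x(D_x)>3/4\}.$$

For $s$ near $u$ we have $\Pr(|\mathbf Z_u-\mathbf Z_s|\ge\delta)<1/16$. Markov's inequality then gives $\Pr(\mathbf Z_s\in A)\ge1/2$.

Let $2\delta\le c\le1$, and suppose that (6) holds with both $x$ and $x+cw$ in $A$. The events $D_x+cf$ and $D_{x+cw}$ are disjoint, because $\mathbf f_u=0$. The ratio of their probabilities exceeds $3$ under the left side of (6) and is below $1/3$ under $\Pi_{x+cw}$. By (6), these two ratios differ by a factor of at most $\exp\{2(K+1)(u-s)/\tau\}$. This is less than $9$ for $s$ near $u$, a contradiction.

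So the sets $A+2j\delta w$, $0\le j\le1/(2\delta)$, are disjoint up to null sets. They lie in a ball of radius $K+2$, so $A$ has measure $O(\delta)$, uniformly in $s$. Letting $\delta\to0$ contradicts Assumption 1(iii). ∎

### S3. Proof of Theorem 2

Let $h=(h_1,\dots,h_{m+1})^\top$ be a vector of normal directions, and let $g=\Sigma^{-1}h$ componentwise. Let $H_t$ be the $m\times(m+1)$ matrix of their states, and put

$$A_t(z)=\int_0^tgz,\qquad\Omega_t=\int_0^t(hg^\top-gh^\top).$$

**Lemma 1.** *Suppose $0<t<1$, $H_t$ has rank $m$, and $H_ta_t=0$. There is a unique $\gamma_t\in\mathbb R^m$ with $\gamma_t^\top H_t=a_t^\top\Omega_t$. Put*

$$\eta_t=1_{[0,t]}\,h^\top a_t,\qquad \ell_t(z)=a_t^\top A_t(z)+\gamma_t^\top\mathbf z_t.$$

*For any finitely many such times, the shift by $\sum c_i\eta_{t_i}$ has density proportional to $\exp\sum c_i\ell_{t_i}$. In particular, the variables $\ell_t(Z)$ are jointly Gaussian.*

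*Proof.* By (3) and the Markov property, the density $\rho_b$ of $\mu_{h^\top b}$ on the path up to time $t$ satisfies $\log\rho_b(z)=b^\top A_t(z)+\phi_b(\mathbf z_t)$ for some function $\phi_b$. Shifts commute, so

$$\rho_a(z)\rho_b(z-h^\top a)=\rho_b(z)\rho_a(z-h^\top b).$$

When $H_ta=0$, this reduces to

$$\phi_a(x)-\phi_a(x-H_tb)=a^\top\Omega_tb\quad\text{for a.e. }x.$$

The vector $H_tb$ ranges over $\mathbb R^m$. So (F1) shows that $\phi_a$ is affine, with slope $\gamma$ satisfying $\gamma^\top H_t=a^\top\Omega_t$. This slope is linear in $a$.

The shift by $1_{[0,t]}h^\top a$ changes neither the state at $t$ nor the later path. By the Markov property, its density on the whole path is therefore $\rho_a$. Composing such shifts and applying (F2) completes the proof. ∎

Now let the components of $h$ be locally independent on $I$. By (F3) we may shrink $I$ so that the first $m$ columns of $H_t$ are independent throughout $I$. Take the null vector $a_t$ with last coordinate 1. Then $a_t$ and $\gamma_t$ are continuous.

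*Step 1: a linear system with few solutions.* On open subintervals of $I$, consider pairs $(F,z)$ satisfying

$$F'=gz\ \text{ a.e.},\qquad a_t^\top F_t+\gamma_t^\top\mathbf z_t=0,\tag{7}$$

where locally $F$ is absolutely continuous and $z$ belongs to $\mathbb D_m$. We claim that there are an interval $J$ and a space of solutions on $J$, of dimension at most $2m$, whose restrictions give all solutions on every subinterval of $J$.

Suppose first that $\gamma\not\equiv0$. Let $z^{(k)}$ be the highest derivative whose coefficient in (7) is not identically zero, and pass to an interval on which that coefficient is bounded away from zero. Solving for $z^{(k)}$ turns (7) into a linear differential system, with integrable coefficients, for $(F,z,\dots,z^{(k-1)})$. Its dimension is $m+1+k\le2m$. By uniqueness, restriction of solutions to subintervals is injective. An interval $J$ on which the solution space has maximal dimension proves the claim.

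Suppose next that $\gamma\equiv0$. Choose as many solutions $(F^i,z^i)$, $i\le r$, as possible on a common interval such that the $F^i$ are linearly independent at some point. Then $r\le m$, because they are orthogonal to $a_t$. Let $J$ be an interval on which they remain independent. By maximality, any solution on a subinterval of $J$ has $F=\sum c_iF^i$ with locally absolutely continuous $c_i$, and

$$\sum c_i'F^i=g\Big(z-\sum c_iz^i\Big).$$

If the bracket vanishes identically, the $c_i$ are constant, as claimed.

Otherwise, by right continuity, the bracket is nonzero on an interval $(u',v')$. There $g_t\in E_t:=\operatorname{span}\{F^i_t\}$ for almost every $t$. So $(F^i)'=gz^i\in E_t$, which forces $E_t$ to be constant. Since $a_t\perp E_t$, we obtain $\ell_t=a_t^\top A_{u'}$ for $t\in(u',v')$. Take $t_1<\dots<t_{m+2}$ in this interval and a nontrivial relation $\sum\lambda_ia_{t_i}=0$. Then $\sum\lambda_i\ell_{t_i}=0$. By Lemma 1 the shift by $\sum\lambda_i\eta_{t_i}$ preserves $\mu$, so this function is zero. But if $j$ is the last index with $\lambda_j\ne0$, it equals $\lambda_jh^\top a_{t_j}$ on $(t_{j-1},t_j)$. This contradicts local independence and proves the claim.

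*Step 2: choice of endpoints.* Let $\mathcal U$ be the space of $z$-components of the solutions on $J$. Shrink $J$ to minimize $\dim\mathcal U$, so that a basis of $\mathcal U$ is locally independent. By (F3) there is $u\in J$ such that $\{z\in\mathcal U:\mathbf z_u=0\}$ has dimension at most $m$. By (F3) again, there is $v>u$ in $J$ such that

$$z\in\mathcal U,\quad\mathbf z_u=\mathbf z_v=0\quad\Longrightarrow\quad z=0.\tag{8}$$

We may take $v$ to be a continuity point of the states of all members of $\mathcal U$.

*Step 3: the bridge.* Choose $t_i\in(u,v)$ such that the $a_{t_i}$ form a basis of $\operatorname{span}\{a_t:u<t<v\}$. Write $a_t=\sum c_i(t)a_{t_i}$, and put

$$\tilde\ell_t=\ell_t-\sum c_i(t)\ell_{t_i},\qquad\tilde\eta_t=\eta_t-\sum c_i(t)\eta_{t_i}.$$

Then $\tilde\ell_t$ depends only on the path over $[u,v]$, and $\tilde\eta_t$ has zero state at $u$ and $v$. Shifts by combinations of the $\tilde\eta_t$ thus preserve $y=(\mathbf Z_u,\mathbf Z_v)$. By Lemma 1, the conditional moment generating functions of the Gaussian family $\tilde\ell_t(Z)$ given $y$ are nonrandom. So this family is independent of $y$.

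On paths over $[u,v]$ whose state is continuous at $v$, consider the linear map

$$T(z)=\big(\mathbf z_u,\ \mathbf z_v,\ (\tilde\ell_t(z))_{t\in\mathbb Q\cap(u,v)}\big).$$

If $T(z)=0$, right continuity gives $\ell_t(z)=a_t^\top\theta$ on $(u,v)$ for some fixed $\theta$. Then $(A_t(z)-\theta,z)$ solves (7), and (8) gives $z=0$. Thus $T$ is injective, and its inverse is Borel by the Lusin-Souslin theorem.

Let $G$ be the residual from the linear regression of $Z|_{[u,v]}$ on $y$. Since $\tilde\ell_t(Z)$ is uncorrelated with $y$, we have $T(G)=(0,0,\tilde\ell(Z))$. Hence $G$ is independent of $y$. If $G'$ is an independent copy of $G$, then $T\{(G+G')/\sqrt2\}$ has the distribution of $T(G)$, so $(G+G')/\sqrt2$ has the distribution of $G$. Iterating this and applying the central limit theorem shows that $G$ is Gaussian. ∎

### S4. Proofs of Theorem 3 and Corollary 3

Lévy's theorem states that a continuous process with independent increments, started at zero, is Gaussian (Kallenberg 2002, Theorem 13.4). We need it for a measure not known in advance to be finite. The first-passage argument below is in the spirit of Khas'minskii's lemma.

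**Lemma 2.** *Let $\nu$ be a nonzero measure on the continuous paths over $[u,v]$ that start at zero, finite on bounded sets. Suppose that for every $t$ it is a product measure for the increments before and after $t$. Then $\nu$ is finite, and hence a multiple of a Gaussian measure.*

*Proof.* Write $o_J$ for the oscillation of a path on $J$, $o=o_{[u,v]}$, and $\omega_\delta$ for its modulus of continuity. Let $C_N$ be the set of paths with oscillation at most 1 on each of the $2^N$ dyadic cells. These sets are bounded and increase to the whole space. For large $N$, let $\pi_N$ be the normalized restriction of $\nu$ to $C_N$. Under $\pi_N$, the increments on different cells are independent.

Choose $K$ with $\nu(o\le K)>0$. By dominated convergence there is $\delta>0$ with

$$\nu(o\le2K+3,\ \omega_\delta>1)<\tfrac12\,\nu(o\le K,\ \omega_\delta\le1).$$

Let $J$ be an interval of length at most $\delta$ made of level-$N$ cells. Under $\pi_N$, the event that the oscillation is at most $K$ on each side of $J$ is independent of $o_J$. Intersecting with this event and using the last display gives $\pi_N(o_J\le1)>0$ and

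$$\pi_N(1<o_J\le3)\le\tfrac12\,\pi_N(o_J\le1).\tag{9}$$

Fix a level $n$ whose cells have length at most $\delta$, one such cell $[s_0,t]$, and $N\ge n$. For level-$N$ grid points $s$ in this cell, put $p(s)=\pi_N(o_{[s,t]}\le1)$. Let $s$ attain the minimum $p_*>0$.

Let $\sigma$ be the first grid point with $o_{[s,\sigma]}>1$, so that $o_{[s,\sigma]}\le2$. If $\sigma\le t$ and $o_{[\sigma,t]}\le1$, then $1<o_{[s,t]}\le3$. Independence and (9) yield $(1-p_*)p_*\le p_*/2$, so $p_*\ge1/2$. Therefore $\pi_N(C_n)\ge2^{-2^n}$. This says that $\nu(C_N)\le2^{2^n}\nu(C_n)$ for all $N\ge n$, so $\nu$ is finite. ∎

**Lemma 3.** *Let $Z$ be regular of order one with continuous paths. Let $h\in\mathcal N$ satisfy $\langle g,h\rangle=1$ and have no zero in $[u,v]\subset(0,1)$. Put $L_t=Z_t/h_t$ on $[u,v]$, and*

$$O_-=(Z-L_uh)|_{[0,u]},\quad O_+=(Z-L_vh)|_{[v,1]},\quad\zeta_-=\int_0^ugO_-,\quad\zeta_+=\int_v^1gO_+.$$

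*There is a centered Gaussian process $\Gamma$, with covariance $C$ and independent of $(O_-,O_+)$, such that*

$$L_t=\Gamma_t-C(t,u)\zeta_--C(t,v)\zeta_+,\qquad t\in[u,v].\tag{10}$$

*In particular, $Z$ has a Gaussian bridge on $[u,v]$.*

*Proof.* Extend $L$ to $[0,1]$ by keeping it constant on each side of $[u,v]$, and define the functional of the path

$$q(z)=\int_0^1g_rL_r\big(z_r-\tfrac12h_rL_r\big)\,dr.$$

Adding $ah$ to $z$ adds $a$ to $L$, so $q(z+ah)=q(z)+a\langle g,z\rangle+a^2/2$.

By (3), $\xi=\langle g,Z\rangle$ is standard normal and independent of $R=Z-\xi h$. Also $q(Z)=q(R)+\xi^2/2$. Hence $e^q\mu=d\xi\otimes\kappa$, where $\kappa$ is a $\sigma$-finite measure on paths modulo multiples of $h$. Coordinates for such paths are $O_-$, $O_+$ and the increments of $L$. By translation invariance, $d\xi$ may be replaced by $dL_t$ for any $t\in[u,v]$. Since $q$ is bounded on bounded sets, $\kappa$ is finite on sets where these coordinates are bounded.

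Given $L_t$, the distribution of the coordinates is proportional to $e^{-q}\kappa$. By the Markov property it is a product over past and future. Moreover, $q$ is a functional of the past plus a functional of the future. So $\kappa$ itself is such a product, for every $t\in[u,v]$. Taking $t=u$ and $t=v$ gives $\kappa=\kappa_-\otimes\nu\otimes\kappa_+$. The other values of $t$ show that $\nu$, which governs the increments of $L$, satisfies the hypotheses of Lemma 2.

The conditional distribution of $L$ given $(O_-,O_+)$ is thus proportional to

$$\exp\Big(-L_u\zeta_--L_v\zeta_+-\tfrac12\int_0^1ghL^2\Big)\,dL_u\otimes\nu.$$

Write $dL_u$ as a constant multiple of $e^{L_u^2/2}$ times the standard normal distribution. Then Lemma 2 and (F5) show that this conditional distribution is Gaussian. Varying $\zeta_\pm$ tilts it exponentially, which preserves the covariance and moves the mean as in (10). There is no constant term because $EZ=0$.

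Finally, the combination $\Gamma_t-\alpha_t\Gamma_u-\beta_t\Gamma_v$ that is uncorrelated with $(\Gamma_u,\Gamma_v)$ annihilates $C(\cdot,u)$ and $C(\cdot,v)$. It therefore equals $L_t-\alpha_tL_u-\beta_tL_v$. This process is Gaussian and independent of $(\Gamma_u,\Gamma_v,O_-,O_+)$, hence of $(L_u,L_v)$. ∎

*Proof of Corollary 3.* Sufficiency would give $\mathcal M\subset\mathcal N$ by Theorem 1(a). Theorem 2 or Lemma 3 would then produce a Gaussian bridge. ∎

*Proof of Theorem 3.* Let $\|\psi\|=1$ and $\Sigma\psi=\tau\psi$. Put $h=\tau^{1/2}\psi$ and $g=h/\tau$.

*Step 1: the zeros.* Let $t_1<\dots<t_k$ be any zeros of $\psi$ in $(0,1)$. Put $t_0=0$, $t_{k+1}=1$, $I_j=(t_j,t_{j+1})$ and $y=(Z_{t_1},\dots,Z_{t_k})$. The shift by $ah$ preserves $y$, and the pieces $Z|_{I_j}$ are independent given $y$. So, conditionally on $y$, shifting the $j$th piece by $ah$ has density proportional to $\exp(a\int_{I_j}gZ)$.

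By (F2), $\langle\psi1_{I_j},Z\rangle$ is conditionally normal with variance $\tau\|\psi1_{I_j}\|^2$. The functions $\psi1_{I_j}$ are orthogonal, and they are nonzero by Theorem 1(c). Hence $(k+1)\tau\le\operatorname{tr}\Sigma$, so $\psi$ has finitely many zeros. From now on the $t_i$ list all of them.

*Step 2: continuity when $d\ge2$.* Apply Lemma 1 to orthonormal eigenfunctions $\psi_1,\psi_2\in\mathcal S$ with eigenvalues $\tau_1,\tau_2$. Except at finitely many times, we may take

$$a_t=(\psi_2(t),-\psi_1(t))^\top,\qquad\gamma_t=(\tau_2^{-1}-\tau_1^{-1})\int_0^t\psi_1\psi_2.$$

If $\tau_1=\tau_2$, then $\ell_t=\tau_1^{-1}\langle\eta_t,\cdot\rangle$. So $\eta_t$ is a nonzero eigenfunction in $\mathcal N$ that vanishes on $[t,1]$, contrary to Theorem 1(b) and (c). Thus $\tau_1\ne\tau_2$, and $\gamma$ has finitely many zeros by Step 1 and Rolle's theorem.

Between the exceptional times, the Gaussian process $\ell_t(Z)$ is continuous by (F4), and therefore so is $Z$. At each exceptional time, $Z$ is almost surely continuous by Assumption 1(i).

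*Step 3: the decomposition.* Apply Lemma 3 on $[u,v]\subset I_j$, and let $u\downarrow t_j$ and $v\uparrow t_{j+1}$. Since $h$ vanishes at each $t_i$, $1\le i\le k$, the vector $y$ is a function of $(O_-,O_+)$. So $\Gamma$ is independent of $y$. We examine $\zeta_-$; the treatment of $\zeta_+$ is symmetric.

If $j=0$, take $u\downarrow0$ along a sequence with $\max_{[0,u]}|h|\le2|h_u|$. Then

$$\frac{\zeta_-}{h_u}=\frac1\tau\int_0^u\frac{h_r}{h_u}\Big(Z_r-\frac{h_r}{h_u}Z_u\Big)dr\longrightarrow0$$

in mean square. Also $|h_tC(t,u)h_u|\le\sup_rEZ_r^2$. So the term in $\zeta_-$ disappears from (10) in the limit.

If $j\ge1$, then in mean square

$$h_u\zeta_-=h_u\int_0^ugZ-Z_u\int_0^ugh\longrightarrow-Z_{t_j}\int_0^{t_j}\psi^2,$$

and the last integral is positive.

Let $y^*$ consist of the values of $Z$ at those endpoints of $I_j$ that lie in $(0,1)$. For fixed $t\in I_j$, we have shown that along a sequence

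$$Z_t=h_t\Gamma^{(n)}_t+b_n^\top y^*_n+o_{L^2}(1),\qquad y_n^*\to y^*\text{ in mean square},$$

with nonrandom $b_n$. The covariance of $y^*$ is nonsingular by Assumption 1(ii), so $b_n$ is bounded and $y_n^*$ may be replaced by $y^*$. Since $\Gamma^{(n)}$ is independent of $y$, the variable $h_t\Gamma_t^{(n)}$ converges in mean square to the residual $G_t$ from regressing $Z_t$ on $y$. That regression involves only $y^*$.

Thus $G|_{I_j}$ is Gaussian and independent of $y$. The pieces are independent given $y$, and (4) follows.

*Step 4: part (b).* The case $k=0$ is contained in (4).

Suppose $\tau$ is the largest eigenvalue and $k\ge1$. The conditional variance found in Step 1 is then also an upper bound for the unconditional variance of $\langle\psi1_{I_0},Z\rangle$. So its conditional mean is zero, and the conditional densities in Step 1 show that $h1_{I_0}$ satisfies (3) with $g1_{I_0}$. It is therefore an eigenfunction in $\mathcal N$ that vanishes on an interval, contrary to Theorem 1. Hence $k=0$.

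Finally, suppose $Z$ is time-homogeneous and $k\ge1$. Given $y$, the process on $I_k$ is Gaussian with positive variances, and it has the original transition kernels. So each kernel over a sufficiently short time is, at Lebesgue-almost every starting point, normal with affine mean and constant variance. Every $Z_t$, $0<t<1$, has a density, so we can compose these kernels. For $0<u<t_1$, it follows that $y$ given $Z_u$ is normal with affine mean and constant covariance.

By Step 3, the same is true of $Z_u$ given $Z_{t_1}$. Equating the two factorizations of the joint density of $(Z_u,Z_{t_1})$ shows that the log density of $Z_u$ is quadratic. Thus $Z_u$ is normal, then $y$ is normal, and (4) makes $Z$ Gaussian. ∎

### S5. Proof of Theorem 4

By Girsanov's theorem and Itô's formula, the distribution $\mu$ of $U$ has density $e^\Phi$ with respect to Wiener measure, where

$$\Phi(z)=\int_0^{z_1}b(x)\,dx-\int_0^1V(z_t)\,dt,\qquad V=\tfrac12(b'+b^2).$$

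So $\mu_f$ is equivalent to $\mu$ exactly when $f$ lies in the Cameron-Martin space $H$ of absolutely continuous functions with $f_0=0$ and $f'\in L^2$. In that case

$$\log\frac{d\mu_f}{d\mu}(z)=\int f'\,dz-\tfrac12\int f'^2+\Phi(z-f)-\Phi(z).$$

Suppose $\mathcal S$ splits $U$. Equivalence of product measures implies equivalence of their factors, so $H=(H\cap\mathcal S)\oplus(H\cap\mathcal S^\perp)$. For $h$ and $k$ in the two summands, the density of $\mu_{h+k}$ is the product of those of $\mu_h$ and $\mu_k$. Therefore

$$\int h'k'=\Phi(z-h-k)-\Phi(z-h)-\Phi(z-k)+\Phi(z).$$

By continuity and full support, this holds for every continuous $z$ with $z_0=0$. Scaling $h$ and $k$ toward zero gives

$$\int h'k'=b'(z_1)h_1k_1-\int V''(z_t)h_tk_t\,dt.$$

Let $z$ tend boundedly to zero on $[0,1)$ with $z_1=x$ fixed. Since $\int hk=0$, we obtain $\int h'k'=b'(x)h_1k_1$ for every $x$. As $b'$ is not constant,

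$$h_1k_1=0\quad\text{and}\quad\int h'k'=0.\tag{11}$$

Let $K$ be the Brownian covariance operator. For $f\in\mathcal S$ and $k\in H\cap\mathcal S^\perp$, we have $\int(Kf)'k'=\langle f,k\rangle=0$. So $Kf\in\mathcal S$ by (11), and $\mathcal S$ reduces $K$. The eigenvalues of $K$ are simple, so each eigenfunction $\sin\{(j-\frac12)\pi t\}$ lies in $\mathcal S$ or in $\mathcal S^\perp$. None of them vanishes at $t=1$, so by (11) they all lie in the same one. ∎
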